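# What the Trust Ratio Measures: Layerwise Curvature in Large Batch LARS

Claude

*Autonomous unpublished manuscript*

## Abstract

LARS scales the gradient of each layer by a *trust ratio*, which has been described informally as an estimate of an inverse Lipschitz constant. We ask what it actually estimates. We study momentum-free LARS with $h$ layers and large batches on smooth nonconvex objectives with nondegenerate noise and curvature. From any initialization, at all but a vanishing fraction of steps, two consecutive trust ratios give layerwise smoothness constants that are asymptotically valid for the current Hessian on a subspace of codimension $h-1$. Their weighted sum is asymptotically no larger than that of any fully valid choice. If the Hessian admits no isolated outliers, the estimates converge to the *best* layerwise smoothness constants, which solve a semidefinite program of MaxCut type. In general the exceptional directions cannot be removed: $(h-1)/2$ of them occur on a strongly convex quadratic.

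## 1 Introduction

Layerwise adaptation is a standard tool in large batch training. In LARS (You et al., 2017), the learning rate of layer $i$ is multiplied by the trust ratio $\phi(\|x^{(i)}\|)/\|g^{(i)}\|$. You et al. (2020) make two separate observations about this rule. They prove a convergence bound governed by $\|L\|_1$, where $L=(L_1,\dots,L_h)$ is a vector of layerwise smoothness constants. They also remark, without proof, that the ratio can be read as an estimate of an inverse Lipschitz constant. This suggests a question: *does the trust ratio estimate the constants in the convergence bound?*

It is not obvious what the right answer would be. When layers interact, many vectors $L$ satisfy $\nabla^2 f\preceq \mathrm{diag}(L_1I,\dots,L_hI)$, and raising one entry may allow others to be lowered. Finding the best vector is a semidefinite program (SDP) involving every off-diagonal block of the Hessian. A trust ratio sees only two norms from its own layer. We show that the dynamics nevertheless solves this program, apart from at most $h-1$ directions.

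**Contributions.**

- For nonconvex objectives, we prove that the inverse trust ratios bound the Hessian on a subspace of codimension $h-1$, with equality along the update (Theorem 2). We need no eigengap, manifold of minimizers or special initialization.
- We give a spectral condition under which the estimate of every layer converges to the unique SDP solution (Theorem 3).
- For quadratics with $k\ge\max(h,3)$ outputs, we find the exact gradient floor of each layer. For any number of layers, LARS finds the SDP value within a factor $(1-1/k)^2$ (Theorem 4).
- We show that the number $h-1$ is optimal up to a factor of two for odd $h$ (Theorem 5).

### 1.1 Related Work

Convergence analyses of normalized methods take smoothness constants as given and bound the gradient from above (You et al., 2020; Cutkosky & Mehta, 2020). Balles et al. (2020) relate such constants to Hessian norms. None of these results identifies the step sizes that the algorithm selects.

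Our question concerns the edge of stability (Cohen et al., 2021). The closest rigorous work is by Arora et al. (2022), who show that normalized gradient descent oscillates along the top Hessian eigenvector. They treat one normalization block and assume an eigengap. Beyond quadratics, they work near a manifold of minimizers. Litman (2026) studies gradient descent from arbitrary initialization and controls the curvature *along the step*, which bounds the top eigenvalue from below. Islamov et al. (2026) give related identities and quadratic stability results for general norms, and observe the edge of stability for normalized methods experimentally. We bound the curvature from above in the remaining directions, for several coupled blocks. A MaxCut-type SDP was earlier linked to adaptive preconditioning by Cohen et al. (2025), through a heuristically derived flow for RMSProp.

Several ideas in the proofs have precedents. Our potential is analogous to the energy behind the period-two theorem of Goles & Olivos (1980). The principle that noise excludes unstable limits is classical (Pemantle, 1990). Our first-order equation is the multivariate eigenvalue problem (Chu & Watterson, 1993). To pass from second-order conditions to the SDP, we adapt two arguments from the study of low-rank SDP factorizations: the eigenvalue count of Boumal et al. (2020) and the random tangent vectors of Mei et al. (2017). The new step is to prove that LARS enforces these second-order conditions.

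## 2 Preliminaries

**Notation.** A vector $x\in\mathbb R^d$ has layers $x^{(i)}\in\mathbb R^{d_i}$, $i\in[h]$, and a matrix $H$ has blocks $H_{ji}$. For $L\in\mathbb R^h$, put $D(L)=\mathrm{diag}(L_1I,\dots,L_hI)$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. If all layers of $w$ are nonzero, let
$$\mathcal T_w=\{y:\langle y^{(i)},w^{(i)}\rangle=0\text{ for all }i\},$$
and let $\Pi_w$ be the orthogonal projection onto $\mathcal T_w$. Matrix inequalities "on" a subspace refer to the restricted quadratic forms.

We minimize $f(x)=\mathbb E_s\,\ell(x,s)$, with any weight decay included in $\ell$. Let $g_t$ be the average of $b$ fresh sample gradients at $x_t$. As in the analysis of You et al. (2020), we take LARS without momentum and with a constant learning rate:
$$x_{t+1}=x_t-\eta w_t,\qquad w_t^{(i)}=\phi_{t,i}\frac{g_t^{(i)}}{\|g_t^{(i)}\|},\qquad \phi_{t,i}=\phi(\|x_t^{(i)}\|).\tag{1}$$
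If $g_t^{(i)}=0$, the quotient is a fixed unit vector. The initial point $x_1$ is arbitrary and fixed. We assume the following on a convex set $\mathcal X$ that contains all iterates.

- **(A1)** $f$ is bounded below, and $\nabla^2f$ is bounded and Lipschitz.
- **(A2)** The noise $\nabla\ell(x,s)-\nabla f(x)$ has mean zero and uniformly bounded third moment. Its covariance $\Sigma(x)$ is uniformly continuous, and $\Sigma(x)\succeq\kappa I$ for some $\kappa>0$.
- **(A3)** $\phi$ is Lipschitz and $0<\alpha_l\le\phi\le\alpha_u$.
- **(A4)** For each $H$ in the closure of $\{\nabla^2f(x):x\in\mathcal X\}$, each $i$ and each $c\in\mathbb R$, some block $(H-cI)_{ji}$ has rank at least three.

Assumption (A3) covers the clipped weight norm recommended by You et al. (2020). Assumption (A4) fails only if some layer is, up to rank two, both isotropic and uncoupled from every other layer.

We let $T\to\infty$ in the large batch regime
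$$b\le T,\qquad \nu:=\frac1{\eta\sqrt b}\to0,\qquad \eta^3b\le1.\tag{2}$$
For example, one may take $b=T$ and $\eta=T^{-p}$ with $1/3\le p<1/2$. The index $a$ is uniform on $[T]$ and independent of the run. We write $H_t=\nabla^2f(x_t)$.

The known result for one layer shows that consecutive steps should be combined.

**Theorem 1** (Arora et al., 2022, Theorem 3.1). *Let $f(x)=\frac12x^\top Hx$ with $H\succ0$, $\lambda_1>\lambda_2$ and top eigenvector $v$. Run (1) with exact gradients, $h=1$ and $\phi\equiv1$. If $\langle v,x_t\rangle\neq0$ for all $t$, then for some $c\in(0,1)$,*
$$\nabla f(x_{2t})/\eta\to\pm c\lambda_1v,\qquad \nabla f(x_{2t+1})/\eta\to\mp(1-c)\lambda_1v.$$

## 3 The Trust Ratio as an Estimator

**The estimate.** The effective learning rate of layer $i$ is $\eta$ times its trust ratio. Denote its inverse by $q_{t,i}$, and set
$$q_{t,i}=\frac{\|g_t^{(i)}\|}{\eta\,\phi_{t,i}},\qquad \hat L_{t,i}=q_{t,i}+q_{t+1,i}.$$
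Thus $2/\hat L_{t,i}$ is the harmonic mean of two consecutive effective learning rates. It requires no computation beyond LARS itself.

### 3.1 General Objectives

**Theorem 2.** *Under (A1)–(A4) and (2), the following hold.*

1. *$w_a+w_{a+1}\to0$ in probability, and $\mathbb E\|H_aw_a-D(\hat L_a)w_a\|=O(\nu)$.*
2. *For every $\varepsilon>0$, with probability tending to one,*
$$-\varepsilon I\preceq H_a\preceq D(\hat L_a)+\varepsilon I\quad\text{on }\ \mathcal T_{w_a}\oplus\mathbb Rw_a.$$
*This subspace has codimension $h-1$.*

Consider the Hessian preconditioned by the rates $2/\hat L_{a,i}$. Asymptotically it has an eigenvalue at the stability threshold $2$ and at most $h-1$ eigenvalues above it. For $h=1$, the theorem gives $\hat L_a-\lambda_1(\nabla^2f(x_a))\to0$ in probability.

### 3.2 Optimal Smoothness Constants

For a symmetric $H$ and positive weights $\varphi$, define
$$\Lambda(H,\varphi)=\min\Big\{\sum_i\varphi_i^2L_i:\ H\preceq D(L)\Big\}.\tag{3}$$
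The minimizer $L^*(H,\varphi)$ is unique (Appendix B). For unit weights and $H\succeq0$, the value is the smallest admissible $\|L\|_1$. With scalar blocks, (3) is the dual of the MaxCut relaxation.

The extent to which $H$ admits isolated outliers is measured by
$$\Delta(H)=\sup_{L\in\mathbb R^h}\big[\lambda_1(H-D(L))-\lambda_h(H-D(L))\big]\in[0,\infty].$$

**Theorem 3.** *Under the assumptions of Theorem 2, for every $\varepsilon>0$, with probability tending to one,*
$$\sum_i\phi_{a,i}^2\hat L_{a,i}\le\Lambda(H_a,\phi_a)+\varepsilon,\qquad H_a\preceq D(\hat L_a)+(\Delta(H_a)+\varepsilon)I.$$
*If $\Delta(H_a)\to0$ in probability, then $\mathbb E\|\hat L_a-L^*(H_a,\phi_a)\|\to0$.*

**Discussion.** The informal reading of the trust ratio needs two corrections. First, it is $\eta/2$ times the ratio that estimates an inverse smoothness constant. Second, the information comes from the oscillation of the gradient. The weight norms only set the weights in (3), which determine how the constants of different layers are traded off.

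The main difficulty in Theorem 2 is that (1) is discontinuous wherever the gradient of a layer vanishes. We bound the average dissipation of a potential from above by a first negative moment of the layer gradients, and from below by a second negative moment. Comparing the bounds keeps the iterates away from the discontinuities. The fluctuations then converge to a linear system driven by Gaussian noise, and its stability forces the matrix inequality.

## 4 Examples

### 4.1 Quadratics with Several Outputs

Let the parameter be a matrix $X\in\mathbb R^{n\times k}$ whose rows are divided into $h$ layers, and let
$$f(X)=\tfrac12\operatorname{tr}\,(X-X^*)^\top G(X-X^*),\qquad G\succ0.$$
The Hessian is $G\otimes I_k$, as in linear regression with $k$ outputs. For $k\ge3$, (A4) holds unless some layer is uncoupled and has $G_{ii}$ proportional to the identity.

Every eigenvalue of $(G-D(L))\otimes I_k$ has multiplicity at least $k$, so $\Delta=0$ when $k\ge h$. In that case Weyl's inequality also gives $\Delta(H)\le2\|H-G\otimes I_k\|$ for every symmetric $H$.

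**Theorem 4.** *For this $f$, assume (A2)–(A4) and (2). Put $\varphi_i=\phi(\|X^{*(i)}\|)$, and let $\Lambda$ and $L^*$ be given by (3).*

1. *If $k\ge h$, then $\mathbb E\|\nabla_if(x_a)\|=\frac\eta2\big(\varphi_iL_i^*+o(1)\big)$ for every layer $i$.*
2. *For every $h$,*
$$\Big(1-\frac1k\Big)^2\Lambda-o(1)\le\frac2\eta\sum_i\varphi_i\,\mathbb E\|\nabla_if(x_a)\|\le\Lambda+o(1).$$

For $\phi\equiv1$ and regime (2), the proof of You et al. (2020) gives $\sum_i\mathbb E\|\nabla_if(x_a)\|\le\frac\eta2\|L\|_1+o(\eta)$ for every admissible $L$. Part 1 shows that, for the best $L$, this is an equality on every instance that it covers.

### 4.2 Outliers Are Unavoidable

**Theorem 5.** *For every odd $h\ge3$, there is a strongly convex quadratic with Hessian $H$, satisfying (A4), with the following property. If $\phi\equiv1$ and (A2) and (2) hold, then from any initialization, with probability tending to one, $H-D(\hat L_a)$ has at least $(h-1)/2$ eigenvalues larger than $1/2$.*

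On this instance, gradient descent with the rates frozen at $2/\hat L_{a,i}$ is unstable, although LARS keeps the expected gradient norm at $O(\eta)$.

## 5 Conclusion

At large batch sizes, the trust ratios of LARS measure layerwise smoothness up to $h-1$ exceptional directions. When there are no isolated outliers, they give the optimal constants. Our second-order conclusion is asymptotic, for a fixed objective, and has no rate. The analysis does not cover momentum or the coordinatewise scaling of LAMB, and we do not know whether the restriction $\eta^3b\le1$ is needed.

# Appendix

## A Proof of Theorem 2

Constants $c,C>0$ do not depend on $t,T,\eta,b$, and $T$ is taken large. We continue the iteration past time $T$ and put $N=2T$. By (2),
$$\eta\le\nu^2,\qquad \eta^{-2}\le\nu^2N,\qquad b\to\infty.$$
Let $\mathcal F_t$ be the history before batch $t$. Define
$$\gamma_t=\nabla f(x_t)/\eta,\qquad \zeta_t=\sqrt b\,(g_t-\nabla f(x_t)),\qquad Q_t=D(q_t).$$
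Given $\mathcal F_t$, the vector $\zeta_t$ has mean zero and covariance $\Sigma(x_t)$. By (1) and (A1),
$$Q_tw_t=\gamma_t+\nu\zeta_t,\qquad \gamma_{t+1}=\gamma_t-H_tw_t+O(\eta).\tag{4}$$
We track the quantities
$$\delta_t=w_t+w_{t-1},\qquad J_t=\langle\delta_t,Q_t\delta_t\rangle,\qquad r_t=(D(\hat L_t)-H_t)w_t,$$
$$\theta_{t,i}=\min\{1,\nu/\|\gamma_t^{(i)}\|\},\qquad\theta_t=\max_i\theta_{t,i}.$$

### A.1 Upper bound on the dissipation

**Lemma 1.** $\displaystyle\sum_{t=2}^{N+1}\mathbb EJ_t\le C\nu\sum_{t=1}^N\mathbb E\theta_t+C\nu^2N.$

*Proof.* Smoothness gives $f(x_{t+1})\le f(x_t)-\eta^2\langle\gamma_t,w_t\rangle+C\eta^2$. By (4), $\langle\gamma_t,w_t\rangle\ge\alpha_l^2\|q_t\|_1-C\nu\|\zeta_t\|$. Summing yields
$$\sum_{t=1}^{N+1}\mathbb E\|q_t\|_1\le C(N+\eta^{-2})\le CN.\tag{5}$$

Let $V_t=\eta^{-2}f(x_t)-\frac12\langle\gamma_t,w_t\rangle$. The trapezoid rule gives
$$f(x_t)-f(x_{t-1})=-\tfrac{\eta^2}2\langle\gamma_t+\gamma_{t-1},w_{t-1}\rangle+O(\eta^3),$$
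and hence $V_t-V_{t-1}=-\frac12\langle\gamma_t,\delta_t\rangle+O(\eta)$. Also $V_t=\eta^{-2}f(x_t-\eta w_t/2)+O(1)$, so $V_1-V_{N+1}\le C\eta^{-2}$. Therefore
$$\sum_{t=2}^{N+1}\langle\gamma_t,\delta_t\rangle\le C(\eta^{-2}+\eta N)\le C\nu^2N.\tag{6}$$

In each layer, $2\langle w_t^{(i)},\delta_t^{(i)}\rangle=\|\delta_t^{(i)}\|^2+\phi_{t,i}^2-\phi_{t-1,i}^2$. The last difference is $O(\eta)$ by (A3). Multiplying by $q_{t,i}$ and summing over layers gives
$$J_t\le2\langle\gamma_t,\delta_t\rangle+2\nu\langle\zeta_t,\delta_t\rangle+C\eta\|q_t\|_1.$$

Since $w_{t-1}$ is $\mathcal F_t$-measurable, $\mathbb E[\langle\zeta_t,\delta_t\rangle\mid\mathcal F_t]=\mathbb E[\langle\zeta_t,w_t\rangle\mid\mathcal F_t]$. Layer $i$ contributes at most $C$ to this expectation. It also contributes at most $C\nu/\|\gamma_t^{(i)}\|$, because $w_t^{(i)}$ is within $2\alpha_u\nu\|\zeta_t\|/\|\gamma_t^{(i)}\|$ of the $\mathcal F_t$-measurable vector $\phi_{t,i}\gamma_t^{(i)}/\|\gamma_t^{(i)}\|$. The conditional expectation is thus at most $C\theta_t$.

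Now sum and use (5) and (6). The extra term $\nu\theta_{N+1}$ is at most $\nu^2N$. ∎

### A.2 Lower bound on the dissipation

**Lemma 2.** $\mathbb E\big[\|\Pi_{w_t}H_tw_t\|^2\mid\mathcal F_t\big]\ge c\,\theta_t^2.$

*Proof.* Put $R_H(w)=\Pi_wHw$. This map is jointly smooth in $(H,w)$ where all layers of $w$ are nonzero. Let $\mathcal T_{w,i}$ consist of the vectors in $\mathcal T_w$ supported on layer $i$. For $H$ as in (A4), we claim:

$(*)$ The derivative $R_H'(w)$ does not vanish identically on $\mathcal T_{w,i}$.

Indeed, $R_H(w)=(H-D(m))w$ with $m_j=\langle w^{(j)},(Hw)^{(j)}\rangle/\|w^{(j)}\|^2$. For $y\in\mathcal T_{w,i}$, this gives $\Pi_wR_H'(w)y=\Pi_w(H-m_iI)y$. Suppose this vanishes for all such $y$. Then each block $(H-m_iI)_{ji}$ becomes zero after projection onto a hyperplane on each side. It therefore has rank at most two, contrary to (A4).

If the lemma fails, there is a sequence of points $x_n$ and parameters, with $b_n\to\infty$, along which $R_{H_n}(w_n)/\theta_n\to0$ in $L^2$. Here the batch is the only source of randomness. Pass to a subsequence on which
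$$H_n\to H,\qquad \Sigma(x_n)\to\Sigma\succeq\kappa I,\qquad \phi_{n,j}\to\varphi_j,\qquad \theta_n\to\theta,$$
and on which a fixed layer $i$ attains the maximum in $\theta_n$. Lyapunov's central limit theorem gives $\zeta_n\Rightarrow\zeta\sim\mathcal N(0,\Sigma)$. With $z_n=\gamma_n/\nu_n$, the direction of $w_n^{(j)}$ is that of $z_n^{(j)}+\zeta_n^{(j)}$.

*Case $\theta>0$.* Along a further subsequence, each $z_n^{(j)}$ either converges or tends to infinity with a convergent direction. Layer $i$ is of the first kind. Then $w_n\Rightarrow w$, where the layers of the first kind have full joint support on their spheres and the other layers are constant. Since $R_H(w)=0$ almost surely, $R_H$ vanishes on this support. This contradicts $(*)$.

*Case $\theta=0$.* Put $\bar w_n^{(j)}=\phi_{n,j}z_n^{(j)}/\|z_n^{(j)}\|$. We may assume that $\bar w_n\to\bar w$ and $\varphi_j\theta_{n,j}/\theta_n\to\rho_j$, where $\rho_i>0$. Taylor expansion gives
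$$\frac{w_n-\bar w_n}{\theta_n}\Rightarrow y:=D(\rho)\Pi_{\bar w}\zeta,\qquad \frac{R_{H_n}(w_n)}{\theta_n}-\frac{R_{H_n}(\bar w_n)}{\theta_n}\Rightarrow R_H'(\bar w)y.$$
In the last difference, the first term tends to zero and the second is deterministic. So $R_H'(\bar w)y$ is almost surely constant. The support of $y$ contains $\mathcal T_{\bar w,i}$, which again contradicts $(*)$. ∎

**Lemma 3.** $\displaystyle\sum_{t=1}^N\mathbb E\Big[\theta_t^2+J_{t+1}+\frac{\|r_t\|^2}{1+\|r_t\|}\Big]\le C\nu^2N.$

*Proof.* Since $D(\hat L_t)w_t=r_t+H_tw_t$, we have
$$\max\{q_{t,i},q_{t+1,i}\}\le\hat L_{t,i}\le C(1+\|r_t\|).\tag{7}$$
By (4), $Q_{t+1}\delta_{t+1}=r_t+\nu(\zeta_{t+1}-\zeta_t)+O(\eta)$. By (7), $\|Q_{t+1}\delta_{t+1}\|^2\le C(1+\|r_t\|)J_{t+1}$. Hence
$$\mathbb E\frac{\|r_t\|^2}{1+\|r_t\|}\le C\,\mathbb EJ_{t+1}+C\nu^2.\tag{8}$$
The vector $\Pi_{w_t}H_tw_t=-\Pi_{w_t}r_t$ has norm at most $\min\{C,\|r_t\|\}$. By Lemma 2, the left side of (8) is therefore at least $c\,\mathbb E\theta_t^2$.

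Write $U=\sum_{t\le N}\mathbb E\theta_t^2$. Lemma 1 and Cauchy–Schwarz now give
$$U\le C\nu\sqrt{NU}+C\nu^2N,$$
so $U\le C\nu^2N$. Substituting into Lemma 1 and (8) bounds the other two terms. ∎

By Cauchy–Schwarz, $(\mathbb E\|r_a\|)^2\le C\nu^2(1+\mathbb E\|r_a\|)$. Consequently,
$$\mathbb E\|r_a\|\le C\nu.\tag{9}$$

### A.3 Alternating preconditioners

**Lemma 4.** *Let $A,B\succ0$ and let $K$ be symmetric. If $0\preceq K\preceq A+B$ fails, then $M=(I-B^{-1}K)(I-A^{-1}K)$ has a real eigenvalue larger than one.*

*Proof.* Put $S=A+B$. Some eigenvalue of $S^{-1/2}KS^{-1/2}$ lies outside $[0,1]$. Hence $\langle u,(K-KS^{-1}K)u\rangle<0$ for some $u$, which we may take in $\mathcal R=\operatorname{range}K$. Let $n=\dim\mathcal R$, and define on $\mathcal R\times\mathcal R$ the quadratic form
$$\Psi_\mu(p,p')=\langle p,(K-KA^{-1}K)p\rangle+\langle p',(K-KB^{-1}K)p'\rangle-2\mu\langle p,Kp'\rangle.$$

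The identity $\langle v,A^{-1}v\rangle=\max_z\,(2\langle v,z\rangle-\langle z,Az\rangle)$ implies
$$\langle v,A^{-1}v\rangle+\langle v',B^{-1}v'\rangle\ge\langle v-v',S^{-1}(v-v')\rangle.$$
Therefore $\Psi_1(p,p')\le\langle p-p',(K-KS^{-1}K)(p-p')\rangle$. Also $\Psi_1(p,p)<0$ for nonzero $p\in\mathcal R$. So $\Psi_1$ is negative definite on $\{p-p'\in\mathbb Ru\}$, a subspace of dimension $n+1$.

As $\mu\to\infty$, $\Psi_\mu/\mu$ tends to $-2\langle p,Kp'\rangle$, which has $n$ positive and $n$ negative eigenvalues. By continuity, $\Psi_\mu$ is degenerate for some $\mu>1$. A nonzero null vector satisfies
$$(I-KA^{-1})Kp=\mu Kp',\qquad (I-KB^{-1})Kp'=\mu Kp.$$
It follows that $Kp'\ne0$ and $M^\top Kp'=\mu^2Kp'$. ∎

### A.4 The limiting system

**Lemma 5.** *We have $\delta_{a+1}\to0$ in probability. The laws of $(H_a,w_a,\hat L_a)$ are tight, and every subsequential limit $(H,w,\hat L)$ almost surely has $\hat L_i>0$ for all $i$ and satisfies*
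$$Hw=D(\hat L)w,\qquad 0\preceq H\preceq D(\hat L)\ \text{ on }\mathcal T_w.\tag{10}$$

*Proof.* **Tightness.** Fix $j\ge0$. By (5), $q_{a+j}$ is tight. Lemma 3 and Markov's inequality give
$$\mathbb P\big(\|\gamma^{(i)}_{a+j}\|\le\rho\big)\le C\rho^2\qquad\text{for }\rho\ge\nu.$$
By (4), $Q_{a+j}^{-1}$ is therefore tight as well. For $1\le j\le T$, Lemma 3 gives $\mathbb EJ_{a+j}\le C\nu^2$, with $C$ independent of $j$. So $\delta_{a+j}/\nu$ is tight. In particular, $w_{a+j}-(-1)^jw_a\to0$ in probability.

Take a subsequence along which, jointly for all $j$,
$$(H_a,\ \Sigma(x_a),\ w_a,\ Q_{a+j},\ \zeta_{a+j},\ \delta_{a+j+1}/\nu)\Rightarrow(H,\ \Sigma,\ w,\ \bar Q_j,\ \xi_j,\ y_{j+1}).$$
Equation (9) gives $Hw=D(\hat L)w$. Fatou's lemma gives
$$\sup_{j\ge1}\mathbb E\langle y_j,\bar Q_jy_j\rangle\le C.\tag{11}$$
Moreover, $y_j\in\mathcal T_w$, because $\langle\delta_t^{(i)},w_t^{(i)}-w_{t-1}^{(i)}\rangle=\phi_{t,i}^2-\phi_{t-1,i}^2=O(\eta)$ and $\eta/\nu\to0$.

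**The recursion.** Subtracting (4) at times $t+1$ and $t-1$ gives
$$Q_{t+1}(\delta_{t+1}-\delta_t)+(Q_{t+1}-Q_{t-1})w_{t-1}=-H_t\delta_t+\nu(\zeta_{t+1}-\zeta_{t-1})+O(\eta).$$
At $t=a+j$ with $j\ge1$, every term other than the second tends to zero, so the second does too. Thus $\bar Q_j=A$ for even $j$ and $\bar Q_j=B$ for odd $j$, where $A,B\succ0$ and $A+B=D(\hat L)$.

Now apply $\Pi_{w_{t-1}}$ to the same identity. This projection commutes with $Q_{t+1}$ and annihilates the second term exactly. Divide by $\nu$ and pass to the limit. With $K=\Pi_wH\Pi_w$, we obtain on $\mathcal T_w$
$$y_{j+1}=(I-\bar Q_{j+1}^{-1}K)y_j+\bar Q_{j+1}^{-1}\Pi_w(\xi_{j+1}-\xi_{j-1}).$$
Restrict $A,B,K$ to $\mathcal T_w$, and let $M$ be as in Lemma 4. Then
$$y_{2n+1}=M^ny_1+\sum_{m=1}^nM^{n-m}(e_m-e_{m-1}),\tag{12}$$
where $e_m=(I-B^{-1}K)A^{-1}\Pi_w\xi_{2m}+B^{-1}\Pi_w\xi_{2m+1}$.

**The noise.** Let $\Theta=(H,\Sigma,w,A,B,\xi_0,\xi_1,y_1)$. Before the limit, these variables depend only on $a$ and the batches up to time $a+1$. For each fixed $v$, the third moment bound gives, uniformly in $t$,
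$$\mathbb E\big[e^{\mathrm i\langle v,\zeta_t\rangle}\mid\mathcal F_t\big]=e^{-\langle v,\Sigma(x_t)v\rangle/2}+O(b^{-1/2}).$$
Also $\Sigma(x_{a+j})-\Sigma(x_a)\to0$ uniformly for fixed $j$. Successive conditioning shows that, given $\Theta$, the vectors $\xi_2,\xi_3,\dots$ are independent with law $\mathcal N(0,\Sigma)$.

**Stability.** Consider the $\Theta$-measurable event on which $0\preceq K\preceq A+B$ fails. On this event, Lemma 4 gives a unit vector $v\in\mathcal T_w$ with $M^\top v=\lambda v$ and $\lambda>1$. For $n\ge2$, the coefficient of $\xi_3$ in (12) is $(M^{n-1}-M^{n-2})B^{-1}\Pi_w$. Hence
$$\operatorname{Var}\big(\langle v,y_{2n+1}\rangle\mid\Theta\big)\ge\kappa\,\lambda^{2n-4}(\lambda-1)^2\|B^{-1}v\|^2\to\infty.$$
So $\mathbb E[\langle y_{2n+1},By_{2n+1}\rangle\mid\Theta]\to\infty$ on this event. By (11) and Fatou's lemma, the event has probability zero. ∎

Part 1 of Theorem 2 follows from (9) and Lemma 5. For part 2, let $y\in\mathcal T_w$. By (10),
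$$\langle y,Hw\rangle=\langle y,D(\hat L)w\rangle=0,\qquad \langle w,Hw\rangle=\langle w,D(\hat L)w\rangle>0.$$
Both inequalities in (10) therefore extend to $\mathcal T_w\oplus\mathbb Rw$. Their largest violation over unit vectors of this subspace is continuous in $(H,w,\hat L)$ and vanishes in every subsequential limit. It thus tends to zero in probability. ∎

## B Proof of Theorem 3

The dual of (3) is
$$\max\{\operatorname{tr}HZ:\ Z\succeq0,\ \operatorname{tr}Z_{ii}=\varphi_i^2\text{ for all }i\}.$$
Both programs are strictly feasible, so their optima are equal and attained. Let $Z=WW^\top$ be dual optimal. For any feasible $L$,
$$\sum_i\varphi_i^2L_i-\Lambda=\operatorname{tr}W^\top(D(L)-H)W.$$
Any minimizer $L^*$ therefore satisfies $HW=D(L^*)W$. It follows that
$$\sum_i\varphi_i^2(L_i-L_i^*)^2=\|(D(L)-H)W\|_F^2\le\|D(L)-H\|\Big(\sum_i\varphi_i^2L_i-\Lambda\Big).\tag{13}$$
This proves uniqueness. Also $\sum_i\varphi_i^2(L_i^*)^2=\|HW\|_F^2$, so $L^*(H_a,\phi_a)$ is bounded.

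The first inequality of the theorem follows from (9) and
$$\sum_i\phi_{a,i}^2\hat L_{a,i}=\langle w_a,H_aw_a\rangle+\langle w_a,r_a\rangle\le\Lambda(H_a,\phi_a)+C\|r_a\|.$$
By Theorem 2 and the Courant–Fischer principle, $\lambda_h(H_a-D(\hat L_a))\le\varepsilon$ with probability tending to one. The definition of $\Delta$ gives the second inequality.

Suppose $\Delta(H_a)\to0$ in probability. Apply (13) to $L=\hat L_a+(\Delta(H_a)+\varepsilon)\mathbf 1$, and let $T\to\infty$ and then $\varepsilon\to0$. Since $\hat L_a$ is tight, $\hat L_a-L^*\to0$ in probability. By (7) and (9), $\hat L_a$ is uniformly integrable, so the convergence holds in mean. ∎

## C Proof of Theorem 4

By (4) and (5), $\mathbb E\|\nabla f(x_a)\|=O(\eta)$. Thus $x_a\to X^*$ and $\phi_a\to\varphi$ in probability. By (7) and (9), $\mathbb Eq_{1,i}$ and $\mathbb Eq_{T+1,i}$ are at most $C(1+\nu T)$. Hence
$$\mathbb E\hat L_{a,i}-2\,\mathbb Eq_{a,i}=\frac{\mathbb Eq_{T+1,i}-\mathbb Eq_{1,i}}T\to0.$$
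Equation (4) and uniform integrability now give
$$\frac2\eta\,\mathbb E\|\nabla_if(x_a)\|=\varphi_i\,\mathbb E\hat L_{a,i}+o(1).\tag{14}$$
The value $\Lambda$ is continuous in the weights, and by (13) so is $L^*$. Part 1 and the upper bound in part 2 therefore follow from Theorem 3 and (14).

For the lower bound, fix a limit $(w,\hat L)$ satisfying (10). Let $Z_0$ be dual optimal for $G$, and draw $z\sim\mathcal N(0,Z_0\otimes I_k/k)$. Then $Hz=D(L^*)z$ and $\mathbb E\langle z,Hz\rangle=\Lambda$.

The covariance of $z^{(i)}$ has trace $\varphi_i^2$ and norm at most $\varphi_i^2/k$. So $y=\Pi_wz$ satisfies $(1-1/k)\varphi_i^2\le\mathbb E\|y^{(i)}\|^2\le\varphi_i^2$. Since $L^*$ and $\hat L$ are nonnegative, (10) gives
$$\mathbb E\langle y,Hy\rangle\le\sum_i\varphi_i^2\hat L_i,\qquad \mathbb E\langle y,Hz\rangle=\sum_iL_i^*\,\mathbb E\|y^{(i)}\|^2\ge(1-1/k)\Lambda.$$
Cauchy–Schwarz for the positive form $H$ yields $\sum_i\varphi_i^2\hat L_i\ge(1-1/k)^2\Lambda$. This holds in every subsequential limit, and (14) completes the proof. ∎

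## D Proof of Theorem 5

Take $d_i=4$, and write $y_i$ for the first coordinate of $y^{(i)}$. Define $H^0\succeq0$ by
$$\langle y,H^0y\rangle=h\sum_iy_i^2-\Big(\sum_iy_i\Big)^2.$$
Obtain $H^\tau$ by adding $\tau\,\mathrm{diag}(1,2,3,4)$ to each diagonal block. For $0<\tau<1/2$, we have $H^\tau\succ0$. Each diagonal block has four distinct eigenvalues, so (A4) holds.

We claim that for small $\tau$, every pair $(w,L)$ with unit layers that satisfies (10) for $H^\tau$ has
$$\lambda_{(h-1)/2}(H^\tau-D(L))>3/4.$$
Lemma 5 then proves the theorem. Such pairs are uniformly bounded. If the claim fails, compactness therefore gives a pair satisfying (10) for $H^0$ with $\lambda_{(h-1)/2}(H^0-D(L))\le3/4$.

Let $u_i$ be the first coordinate of $w^{(i)}$, and suppose $|u_i|<1$. The other coordinates of $H^0w=D(L)w$ force $L_i=0$. But $\mathcal T_{w,i}$ contains a vector with nonzero first coordinate, on which $H^0$ is positive. This violates (10). Hence $u\in\{\pm1\}^h$.

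The sum $m=\sum_iu_i$ is odd, and after replacing $w$ by $-w$ we may assume $m\ge1$. The equation $H^0w=D(L)w$ gives $L_i=h-mu_i$. Consider vectors $y$ supported on the first coordinates of the layers with $u_i=1$ and satisfying $\sum_iy_i=0$. They form a space of dimension $(h+m)/2-1\ge(h-1)/2$, on which
$$\langle y,(H^0-D(L))y\rangle=m\|y\|^2\ge\|y\|^2.$$
Thus $\lambda_{(h-1)/2}(H^0-D(L))\ge1$, a contradiction. ∎
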